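# A CORRECTION AND A SHORT PROOF FOR THE ERROR BOUNDS OF DYNAMIC MODEL SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper concerns the error probabilities of dynamic model selection (DMS), viewed as a test for a change of model. The main probabilistic theorem of Yamanishi and Sakurai bounds the Type 2 error probability by $2\exp(-h\beta^2/4V)$, where $V$ bounds the variances of the log-likelihood ratios. We show that this bound is false, even for binary memoryless sources, so the theorem cannot be proved at its printed strength. The best possible bound under its hypotheses is $V/(V+\beta^2)$. We then prove a corrected exponential bound from one Taylor remainder inequality and Markov's inequality, using no boundedness and no moments beyond the second. We recover the printed bound, without the factor 2, wherever the original appeal to Bernstein's inequality is valid, and also under a condition on means and variances alone.

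## 1. INTRODUCTION

We consider a data source whose probabilistic model may switch at some time. *Dynamic model selection* [11] tracks such switches by choosing the model sequence of minimum description length (MDL). For two known models and one candidate change point, this is a likelihood ratio test. Yamanishi and Sakurai [12, Theorem 7] stated bounds on both of its error probabilities. Their Type 2 bound is deduced from Bernstein's inequality. That inequality requires control of dependence and of tails, and the theorem assumes neither.

The testing view of DMS was continued in [13]. Later analyses of MDL change detection, such as [10], [14], bound the Type 2 error through Bhattacharyya-type distances, which gives a different statement.

The closest work to ours is by Forré. He shows in [5] that the mean growth of a test supermartingale gives no Type 2 guarantee by itself. In [4] he derives Type 2 bounds by Chernoff's method [3] from a range of lower-tail hypotheses, one of which is paired with a second moment. He also notes that a likelihood ratio automatically has a negative moment. The same property underlies the likelihood ratio inequalities of [9] and the central condition of learning theory [7]. Thus we do not claim that exponential bounds under second moments are new. Our contributions are the correction of [12] and a short derivation of an explicit bound.

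As for the correction, Section 3 refutes the printed Type 2 bound and determines exactly what its hypotheses imply.

As for the proof, Section 4 replaces Bernstein's inequality by the elementary fact that $r(y)=e^y-1-y-y^2/2$ satisfies $r(\lambda y)\le\lambda^3r(y)$ for $0\le\lambda\le1$. Comparing Taylor remainders is a classical device for bounded variables [1], [6]. We apply it one order higher, where the normalization of a probability distribution can take the place of boundedness. The treatment of dependence follows Freedman [6].

## 2. DYNAMIC MODEL SELECTION AS A TEST

Fix a change point $t^*$, the data $x^{t^*}$ observed up to it, and a delay $h=n-t^*\ge1$. Let $P$ and $Q$ be the conditional distributions of the next $h$ symbols under the models $M_1$ and $M_2$. We renumber these symbols $X_1,\dots,X_h$ and write $p_j,q_j$ for their conditional mass functions or densities. Logarithms are natural. Put

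$$V_j=\log\frac{q_j(X_j|X^{j-1})}{p_j(X_j|X^{j-1})},\qquad L=\sum_{j=1}^hV_j,\qquad \alpha=\log\frac{\omega}{1-\omega},$$

where $\omega\in(1/2,1)$ is the probability that the model does not switch in one step. DMS reports a change if and only if $L\ge\alpha$.

**Definition 1 (Error probabilities)** *The Type 1 and Type 2 error probabilities are*

$$e_1=P(L\ge\alpha),\qquad e_2=Q(L<\alpha).$$

Expectations and variances are taken under $Q$ unless stated otherwise. Let $D=E[L]$ be the Kullback-Leibler divergence, and put $\beta=(D-\alpha)/h$. The statement under study is the following.

**Claim 2 (Theorem 7 of [12])** *We have $e_1\le e^{-\alpha}$. If $0<V<\infty$, $\mathrm{Var}[V_j]\le V$ for all $j$, and $D/h>\alpha$, then*

$$e_2\le2\exp\left(-\frac{h\beta^2}{4V}\right).\tag{1}$$

In [12] the Type 1 bound is written in bits as $2^{-\alpha}$. Both forms equal $(1-\omega)/\omega$, and the rest of the claim does not depend on the base of the logarithm. The condition $D/h>\alpha$ implies $\beta>0$, which is all that our upper bounds need of it.

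## 3. LIMITS OF THE VARIANCE HYPOTHESIS

We first show that the missing tail condition matters.

**Theorem 3 (Failure of the printed bound)** *There are two i.i.d. binary sources for which the hypotheses of Claim 2 hold and (1) fails for every $h\ge1$. The same is true if 2 and 4 in (1) are replaced by any other positive constants.*

*Proof.* Let $0<\varepsilon\le10^{-3}$. Give the symbol 1 probability $\varepsilon$ under $M_1$ and $1-\varepsilon$ under $M_2$. Then $V_j=\pm a$, where $a=\log((1-\varepsilon)/\varepsilon)$, and

$$D/h=(1-2\varepsilon)a,\qquad \mathrm{Var}[V_j]=4\varepsilon(1-\varepsilon)a^2.$$

Take $V=4\varepsilon a^2$ and $\omega=2/3$. Then $\alpha=\log2<a/9$, so the hypotheses hold and $\beta>0.8a$. Hence $\beta^2/V>0.16/\varepsilon$. On the other hand, the all-zero sequence has $L<0$, so $e_2\ge\varepsilon^h$.

For $\varepsilon=10^{-3}$, (1) would give $10^{-3h}\le2e^{-40h}$, which is false for every $h\ge1$. For other constants, take $\varepsilon$ small and use $\varepsilon\log(1/\varepsilon)\to0$. □

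In this example the variance is the same under both models, with or without conditioning on the past. None of these readings of "variance" rescues the claim.

Next we turn to dependence, which Claim 2 does not restrict.

**Theorem 4 (Optimal bound under the printed hypotheses)** *If $\mathrm{Var}[V_j]\le V$ for all $j$ and $\beta>0$, then*

$$e_2\le\frac{V}{V+\beta^2}.$$

*For every $h\ge1$ and all $\alpha,\beta,V>0$, the right-hand side is the supremum of $e_2$ over sources with these parameters.*

*Proof.* The upper bound is Cantelli's argument. The variable $Z=(D-L)/h$ has mean zero, and $E[Z^2]\le V$ by convexity of the square. Therefore

$$e_2=Q(Z>\beta)\le\frac{E[(\beta Z+V)^2]}{(\beta^2+V)^2}\le\frac{V}{V+\beta^2}.$$

For the converse, let $d=\beta+\alpha/h$, choose $\delta\in(\beta,d)$, and put

$$a=d-\delta,\qquad b=d+V/\delta,\qquad \pi=\frac{V}{V+\delta^2}.$$

Then $0<a<\alpha/h<b$. Under $M_2$, let the first symbol be 0 with probability $\pi$ and 1 otherwise, and let each later symbol repeat its predecessor. To define $M_1$, multiply the conditional probabilities of 0 and 1 by $e^{-a}$ and $e^{-b}$, and give the remaining mass to a third symbol.

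Under $Q$, all $V_j$ equal $a$ with probability $\pi$, and otherwise all equal $b$. So each has mean $d$ and variance $V$, and $e_2=\pi$. Let $\delta\downarrow\beta$. □

Theorem 4 shows that, for fixed $\beta$ and $V$, the printed hypotheses force no decay in $h$ at all. An exponential bound needs some control of the dependence.

## 4. PROBABILISTIC ANALYSIS

Let $E_j$ denote expectation under $Q$ given $V_1,\dots,V_{j-1}$. Conditioning on $X^{j-1}$ instead works equally well throughout. Put

$$\mu_j=E_j[V_j],\qquad s_j=E_j[V_j^2].$$

Given $X^{j-1}$, the mean of $e^{-V_j}=p_j/q_j$ is the $p_j$-probability of the set $\{q_j>0\}$. Hence

$$E_j[e^{-V_j}]\le1,\tag{2}$$

and $\mu_j\ge0$ by Jensen's inequality.

We say that the *drift is deterministic* if $\sum_j\mu_j$ is almost surely constant. The constant is then its mean $D=\alpha+h\beta$. This holds whenever the $V_j$ are independent under $Q$.

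**Theorem 5 (Corrected error bounds)** *We always have $e_1\le e^{-\alpha}$. Suppose that $0<W<\infty$ and that $\mu_j\le W$ and $s_j\le2W$ almost surely for all $j$. Then for every $\gamma>0$,*

$$Q\Big(L<\alpha\ \text{ and }\ \sum_j\mu_j\ge\alpha+h\gamma\Big)\le\exp\left(-\frac{h\gamma^2}{4W}\right).\tag{3}$$

*In particular, if the drift is deterministic and $\beta>0$, then $e_2\le\exp(-h\beta^2/(4W))$.*

*Proof.* The Type 1 bound is Wald's argument [8], also used in [12]. On $\{L\ge\alpha\}$ we have $\prod_jp_j\le e^{-\alpha}\prod_jq_j$, and we sum or integrate over this set.

For the Type 2 bound, Taylor's formula gives

$$r(y)=e^y-1-y-\frac{y^2}{2}=\frac12\int_0^1(1-u)^2\,y^3e^{uy}\,du.$$

For $0\le\lambda\le1$ we have $y^3e^{u\lambda y}\le y^3e^{uy}$, whatever the sign of $y$. Hence $r(\lambda y)\le\lambda^3r(y)$. By (2), $E_j[r(-V_j)]\le\mu_j-s_j/2$. Therefore

$$
\begin{aligned}
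E_j[e^{-\lambda V_j}]&=1-\lambda\mu_j+\lambda^2\frac{s_j}{2}+E_j[r(-\lambda V_j)]\\
&\le1-\lambda\mu_j+\lambda^2\Big((1-\lambda)\frac{s_j}{2}+\lambda\mu_j\Big)\ \le\ e^{-\lambda\mu_j+\lambda^2W}.
\end{aligned}
$$

That is,

$$E_j[e^{\lambda(\mu_j-V_j)}]\le e^{\lambda^2W}.\tag{4}$$

If $\gamma>W$, the event in (3) has probability zero, since $\sum_j\mu_j\le hW$. Otherwise take $\lambda=\gamma/(2W)\le1/2$. On that event $\sum_j(\mu_j-V_j)>h\gamma$. By Markov's inequality and (4) for $j=h,\dots,1$, its probability is at most

$$e^{-\lambda h\gamma}\,E\Big[\prod_{j=1}^he^{\lambda(\mu_j-V_j)}\Big]\le e^{-\lambda h\gamma+h\lambda^2W}=\exp\left(-\frac{h\gamma^2}{4W}\right).\tag{5}$$

The last assertion is the case $\gamma=\beta$. □

For i.i.d. sources, Theorem 5 needs nothing beyond the hypotheses of Claim 2. With $d=D/h$ it gives

$$e_2\le\exp\left(-\frac{h\beta^2}{\max\{4d,\ 2V+2d^2\}}\right).$$

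So for these sources only the denominator in (1) has to change.

The constant 4 in (3) cannot be lowered. For a shift in a Gaussian mean, $V_j$ is normal with mean $d$ and variance $2d$, and $-h^{-1}\log e_2\to d/4$. Theorem 5 with $W=d+d^2/2$ gives the rate $d/(4+2d)$. The ratio of the two rates tends to 1 as $d\to0$.

The next theorem gives conditions under which the printed denominator is correct.

**Theorem 6 (Recovery of the printed bound)** *Suppose that the drift is deterministic, $\beta>0$, and $s_j-\mu_j^2\le V$ almost surely for all $j$, where $0<V<\infty$. Suppose also that one of the following holds:*

*(A) $\mu_j\le V$ and $\mu_j^2\le V$ almost surely for all $j$.*

*(B) For some constant $0<c\le V/\beta$, we have $E_j|V_j-\mu_j|^k\le\frac12k!\,Vc^{k-2}$ almost surely for all $j$ and all $k\ge3$.*

*Then $e_2\le\exp(-h\beta^2/(4V))$.*

*Proof.* Under (A) we have $s_j\le2V$, so Theorem 5 applies with $W=V$.

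Under (B) we use Bernstein's classical computation (see [2]). Let $\lambda=\beta/(2V)$, so that $\lambda c\le1/2$. Expanding the exponential gives

$$E_j[e^{\lambda(\mu_j-V_j)}]\le1+\frac{\lambda^2V}{2}\sum_{k\ge0}(\lambda c)^k\le e^{\lambda^2V}.$$

This is (4) with $W=V$, and the calculation (5) with $\gamma=\beta$ finishes the proof. □

For independent $V_j$ satisfying the moment condition in (B), Bernstein's inequality gives the bound $2\exp(-h\beta^2/(2V+2c\beta))$. This implies (1) exactly when $c\le V/\beta$. Thus (B) covers the cases in which the argument of [12] goes through. It includes $|V_j-\mu_j|\le3V/\beta$, since $3^{k-2}\le k!/2$. Condition (A) makes no assumption on tails.

Neither inequality in (A) suffices alone, even for i.i.d. sources.

1) Let $V_j$ be 0 with probability $0.01$ and 100 otherwise, using a third symbol as in Theorem 4, and let $\alpha=1$. Then $\mu_j=V=99$ and $\beta\ge98$. We have $e_2\ge100^{-h}$, while the right-hand side of (1) is below $2e^{-24h}$.

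2) Take binary sources with $q_j(0)=\varepsilon$ and $p_j(0)=e^{10}\varepsilon$. As $\varepsilon\to0$,

$$\mu_j\sim(e^{10}-11)\varepsilon,\qquad V=\mathrm{Var}[V_j]\sim100\varepsilon,\qquad K=-E_P[V_j]\sim(9e^{10}+1)\varepsilon.$$

Fix $\varepsilon$ so small that $\mu_j^2\le V$ and $\mu_j^2/(4V)>2K$, and fix $0<\alpha<\mu_j$. As $h\to\infty$ we have $\beta\to\mu_j$, and the law of large numbers gives

$$e_2\ge e^{-2hK}P(-2hK\le L<\alpha)=e^{-2hK}(1-o(1)).$$

So (1) fails for large $h$.

Finally we obtain a version of the delay bound stated without proof in [12, Theorem 8].

**Theorem 7 (Expected delay)** *Let $T$ be the first $h$ with $V_1+\dots+V_h\ge\alpha$. Suppose that for some $W,\gamma>0$, almost surely, $\mu_j\le W$ and $s_j\le2W$ for all $j\ge1$, and $\sum_{j\le h}\mu_j\ge\alpha+h\gamma$ for all $h\ge1$. Then $E[T]\le1+4W/\gamma^2$.*

*Proof.* Put $\kappa=\gamma^2/(4W)$. By (3), $Q(T>h)\le e^{-\kappa h}$. Summing over $h\ge0$ gives $E[T]\le1+1/(e^\kappa-1)\le1+1/\kappa$. □

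## 5. CONCLUSION

We have re-examined the error bounds for dynamic model selection. The Type 1 bound of [12] holds as stated. The Type 2 bound does not, and the optimal bound under its hypotheses is $V/(V+\beta^2)$. Our exponential bounds are therefore corrections of that theorem and not a proof of it as printed. When the drift is deterministic, one Taylor remainder inequality and Markov's inequality give an exponential bound from the first two moments alone. Under either condition of Theorem 6, the printed exponent holds and the factor 2 can be dropped.
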